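# No Shortcut to Stochastic Stability: Rigidity and Optimality of Log-Linear Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-linear learning (LLL) makes the potential maximizers stochastically stable in every potential game, but it can be very slow. We ask whether another learning rule can select the same states faster. We consider all regular asynchronous rules in which each player is a finite automaton that observes its own payoffs and recalls finitely many earlier observations. No reversibility, monotonicity or continuity is assumed. We prove a converse to the selection theorem for LLL: if only potential maximizers are stochastically stable in every potential game, then the stationary distribution in every potential game is a Gibbs distribution up to bounded factors, at a temperature that does not depend on the game. Consequently no such rule can lower a potential barrier. In each individual game, LLL and Metropolis learning reach a prescribed accuracy in the least possible time, up to a constant factor. We also prove an exact converse at fixed noise, which gives a speed limit with explicit dependence on the number of players.

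## I. Introduction

Stochastic stability identifies the states in which a noisy learning process spends almost all of its time when the noise is small [2], [3]. Under log-linear learning (LLL) in a potential game, these states are the potential maximizers [4], [5]. This guarantee comes with long waiting times, because the process must cross the barriers that surround inferior equilibria [6]–[8].

Jaleel and Shamma [1] observed that rules with the same stochastically stable states can reach them along different paths. They compared LLL with Metropolis learning (ML) through hitting times and the exit heights of cycles. Their framework assumes that the transition costs are weakly reversible with respect to the potential. It raises a broader question: *which rules share the stochastically stable states of LLL, and how much faster can the best of them be?*

There appears to be ample room for improvement. Stochastic stability specifies only which states keep positive probability in the limit. It does not say how rare the other states are, and those states form the barriers. Players with memory might, for example, explore through cheap trial deviations that the other players learn to ignore.

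We show that this room does not exist. Let $\epsilon$ be the noise parameter. If a finite-memory rule selects potential maximizers in all potential games, then there is one constant $c>0$ such that
$$\pi_\epsilon(a)\asymp\epsilon^{\,c(\max\phi-\phi(a))}$$
for every action profile $a$ of every game with potential $\phi$.

The closest earlier results concern memoryless rules or assume more about the steady state. Bergin and Lipman [9] showed that noise tailored to a given game can select any equilibrium. Blume [10] and Sandholm [11] studied which noise models agree in two-strategy population games. Alós-Ferrer and Netzer [12] showed that selection by LLL can fail for weighted potentials and for other revision processes. Schuur [13] classified the acceptance criteria for simulated annealing that satisfy detailed balance.

In [14] and [15], Boltzmann and logit laws are derived from consistency across independent systems. We share with those works the device of taking many independent copies. Their axioms, however, make outcomes of equal value equally likely. Here that property must be proved, for which we need games in which the copies interact.

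Once the stationary distribution is known, our time bounds use classical arguments for chains with rare transitions [16], [17]. The principle that hidden states cannot remove a bottleneck of a *prescribed* stationary distribution appears in [18]. The new step is that equilibrium selection already prescribes the distribution.

*Contributions*

- We prove that stochastic stability forces the Gibbs form, for possibly heterogeneous rules with finite memory (Theorem V.1).
- We classify the memoryless rules that select potential maximizers. We also show that no finite-memory rule does so in all weighted potential games (Corollaries V.4 and V.5).
- For each game, we determine the least time in which any selecting rule reaches accuracy $\delta$, up to a factor independent of $\delta$. Both LLL and ML attain it (Theorem VI.2).
- At fixed noise, we prove that a Lipschitz finite automaton rule whose most likely profiles are always the maximizers has exactly a Gibbs distribution. With $n$ players, it crosses no bottleneck more than $2n$ times as often as LLL (Theorem VII.1).

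## II. Background

### A. Preliminaries

The noise parameter is $\epsilon=e^{-1/T}\in(0,1/2]$. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ independent of $\epsilon$, and $f\asymp g$ if $f\lesssim g\lesssim f$. These constants may depend on the game and the rule.

### B. Markov Chains

All chains run in continuous time, with total jump rates bounded uniformly in $\epsilon$. The hitting time of a set $D$ is $\tau_D$. For a state $z\notin D$, let $q(z,D)$ be the rate at which the chain, while at $z$, starts an excursion that hits $D$ before returning to $z$. We use the following standard facts about a finite chain with stationary distribution $\pi$.

**(M1)** For an irreducible chain, $\pi(z)$ is proportional to the sum, over spanning trees directed toward $z$, of the product of the rates on the tree [19, Ch. 6]. Hence, if each nonzero rate is $\asymp$ a power of $\epsilon$, so is each $\pi(z)$. Multiplying the rates by factors $\asymp1$ changes $\pi$ by factors $\asymp1$.

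**(M2)** By stationarity, $P_z(X_t\in D)\le\pi(D)/\pi(z)$.

**(M3)** For any initial state, $P(\tau_D\le t)\lesssim\int_0^{t+1}P(X_s\in D)\,ds$. Indeed, after hitting $D$, the chain stays put for one time unit with probability $\gtrsim1$.

**(M4)** Starting from $z$, the total time spent at $z$ before $\tau_D$ is exponential with rate $q(z,D)$. Hence $P_z(\tau_D>t)\ge e^{-q(z,D)t}$.

**(M5)** Start an irreducible chain at $z$, and let $\sigma$ be its first return to $z$ after $\tau_D$. The expected time spent at $x$ before $\sigma$ is $\pi(x)E_z\sigma$ [20, Ch. 2]. By (M4), this equals $\pi(x)/(\pi(z)q(z,D))$. Applying the identity to a commute between two states gives $\pi(z)q(z,x)=\pi(x)q(x,z)$.

### C. Game Theory

A game has $n$ players, finite action sets $A_i$ with $|A_i|\ge2$, profile set $\mathcal A=\prod_iA_i$, and utilities $U_i$. The *line* of player $i$ through $a$ is $\{(\alpha,a_{-i}):\alpha\in A_i\}$. The *payoff vector* of player $i$ at $a$ is $U_i(\cdot,a_{-i})$. Two distinct profiles are neighbors if they lie on a common line.

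The game has *potential* $\phi$ if, for every $i$, the function $U_i-\phi$ is constant on each line of player $i$. We write $\mathcal A^*$ for the set of maximizers of $\phi$, and call
$$g(a)=\max\phi-\phi(a)$$
the *gap* of $a$.

## III. Stochastic Learning Dynamics

### A. Finite-Memory Rules

Players revise at the rings of independent rate-one Poisson clocks. This is the continuous-time form of the uniformly random activation in [1].

**Definition III.1.** A *type* consists of an action set $A$, a finite set $Z$ of modes, a map from $Z$ onto $A$ giving the action played in each mode, a recall length $r\ge0$, and transition probabilities
$$K_\epsilon(z'\mid z;u_0,u_1,\dots,u_r),\qquad z,z'\in Z,\quad u_0,\dots,u_r\in\mathbb R^A .$$
A revising player in mode $z$ draws its next mode from $K_\epsilon$. Here $u_0$ is its current payoff vector, and $u_1,\dots,u_r$ are the vectors it observed at its previous $r$ revisions. A *rule* is a nonempty set of types. It is *memoryless* if $Z=A$ and $r=0$ for each type.

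A homogeneous rule has one type for each number of actions. From now on, a game includes an arbitrary assignment of types of the rule to its players.

A *state* lists the mode and the recalled vectors of every player. It is *native* to a game if each recalled vector is one of that player's payoff vectors in the game. The native states form a finite closed set. We identify a set of profiles with the set of states in which those profiles are played.

**Definition III.2.** A rule is *regular* if:

- **(R1)** each transition probability is identically zero or is $\asymp\epsilon^V$ for some $V\ge0$;
- **(R2)** in every potential game, the chain on native states has a single recurrent class.

This is the usual regular perturbation setting [2], with transient states allowed. The exponent $V$ and the implicit constants may depend arbitrarily on the arguments of $K_\epsilon$.

By (M1), the stationary probability of each profile satisfies $\pi_\epsilon(a)\asymp\epsilon^{w(a)}$ for some $w(a)\in[0,\infty]$, where $\epsilon^\infty=0$. The same holds for each state. A state or profile is *stochastically stable*, or simply *stable*, if its exponent is zero.

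**Definition III.3.** A rule is *selecting* if it is regular and, in every potential game, every stable profile maximizes the potential.

### B. Log-Linear and Metropolis Learning

Under LLL, a player with payoff vector $u$ chooses $\alpha$ with probability proportional to $\epsilon^{-u(\alpha)}$. Under ML, a player using $\alpha$ proposes a uniformly random $\alpha'$ and accepts it with probability $\epsilon^{[u(\alpha)-u(\alpha')]^+}$. Both chains are reversible with $\pi_\epsilon(a)\propto\epsilon^{g(a)}$, so both rules are selecting.

There are also nonreversible selecting rules with memory. One example is the lifted Metropolis update of [21], in which a player remembers a direction of search through its actions.

### C. Two Basic Properties

**Lemma III.4.** *Fix a regular rule and a potential game. There are $R\ge1$ and $\kappa>0$ such that, uniformly over all initial states, native or not:*

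1. *$P(X_1=\zeta)\gtrsim\epsilon^{R-1}$ for every recurrent state $\zeta$;*
2. *for $t\ge\epsilon^{-R}$, the law of $X_t$ is within $e^{-\kappa/\epsilon}$ of $\pi_\epsilon$ in total variation.*

*Proof.* With probability $\gtrsim1$, every player revises often enough during $[0,1/2]$ to overwrite its recall. The state is then native. From each of the finitely many native states, fix a path to $\zeta$. By (R1), the probability of following it during $[1/2,1]$ is $\gtrsim$ a fixed power of $\epsilon$. This proves the first claim.

It follows that two copies of the chain can be coupled in each time unit with probability $\gtrsim\epsilon^{R-1}$. This gives the second claim. ∎

**Lemma III.5.** *Under a selecting rule, the recurrent class of every potential game contains at least two different profiles.*

*Proof.* Suppose that all recurrent states have profile $y$. Play two independent copies of the game. Choose $b\ne y$, and add a bonus to every utility at $(b,b)$, large enough to make it the unique potential maximizer.

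No line through $(y,y)$ contains $(b,b)$. Thus the process started from two of the original recurrent states plays $(y,y)$ forever. By Lemma III.4, this profile has stationary probability one, a contradiction. ∎

## IV. Motivation: A Three-Player Test

Consider a memoryless two-action rule that accepts every improvement, and accepts a loss $s$ with probability $\epsilon^{f(s)}$. Let $s,t,u>0$. Take three players and a potential equal to $0$, $-s$, $-s-t$ and $u-s-t$ when, respectively, zero, one, two and three players use action 1. The number of such players is a birth–death chain, and
$$\frac{\pi_\epsilon(1,1,1)}{\pi_\epsilon(0,0,0)}=\epsilon^{f(s)+f(t)-f(u)} .$$
Selection requires $f(u)-f(s)-f(t)$ to have the sign of $u-s-t$ whenever the latter is nonzero. A cost such as $f(s)=s^2$ fails this test.

With memory, no such formula is available. Attaching new players to a game can change the modes of the old ones, and hence the probabilities that we want to measure. The next section builds a test in which this interference changes the relevant exponents by a bounded amount, while the quantity being measured grows without bound.

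## V. Stochastic Stability Forces the Gibbs Distribution

**Theorem V.1.** *For every selecting rule there is a constant $c>0$ such that, in every potential game and for every profile $a$,*
$$\pi_\epsilon(a)\asymp\epsilon^{\,c\,g(a)} .$$

The theorem follows from a comparison between two arbitrary games.

**Proposition V.2.** *Fix a selecting rule. Let $y$ and $y'$ be profiles of potential games $G$ and $G'$, with gaps $g,g'$ and exponents $w,w'$. Suppose that $w<\infty$, and let $v$ be a real number with $0<v\le w'$. There is a constant $C$ such that, for all positive integers $k,l$ with $l\ge C$,*
$$kg>lg'\quad\Longrightarrow\quad lv\le kw+C .$$

*Proof of Theorem V.1.* Take a game $G$ with a unique potential maximizer. By Lemma III.5, it has a profile $y$ with $g>0$ and $w<\infty$. Since the rule is selecting, $w>0$. Put $c=w/g$.

Let $y'$ be any profile of any potential game. If $w'>0$, apply the proposition with $k=\lfloor lg'/g\rfloor+1$ and let $l\to\infty$. This gives $v\le cg'$ for every admissible $v$, so $w'\le cg'$. The same inequality is trivial if $w'=0$.

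In particular, $w'$ is finite, and it vanishes when $g'=0$. When $g'>0$, we can exchange the two games to obtain $w\le(w'/g')g$. Thus $w'=cg'$ in all cases. ∎

We prove the proposition in the next three subsections, taking $\epsilon$ sufficiently small throughout. Multiplicative constants may depend on $k$ and $l$. The constants $R,\gamma,N,J,C_1$ below do not.

### A. The Junction Game

Normalize the potentials of $G$ and $G'$ so that $\phi(y)=\phi'(y')=0$. Their maxima are then $g$ and $g'$. Choose $R$ so that Lemma III.4 holds for both games, and put $t_0=\epsilon^{-R}$.

Let $G^\circ$ be the game among the players of $G'$ in which everyone receives $0$ at $y'$ and $-1$ elsewhere. Let $S$ be its set of native states. The *augmented chain* on $S$ is the learning process in $G^\circ$ with extra jumps, at rate $\epsilon^{R+1}$, between every pair of distinct states. It is irreducible, so its stationary distribution satisfies $\mu(z)\asymp\epsilon^{e(z)}$ with $e$ finite.

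Let $\gamma>0$ be a lower bound on all nonzero differences $|e(z)-e(z')|$. Choose integers $N$ and $J$ with
$$(N-1)\gamma>R,\qquad (J-N-1)v>R. \tag{1}$$

Now fix $l\ge2N+J$ and $k$ with $kg>lg'$. The *junction game* has two groups of players. The first consists of $k$ copies of the players of $G$, with profiles $x_1,\dots,x_k$. The second consists of $l$ copies of the players of $G'$, with profiles $x'_1,\dots,x'_l$.

Call copy $d$ of the second group *displaced* if $x'_d\ne y'$, and let $j$ be the number of displaced copies. Define
$$\Phi(x,x')=\begin{cases}\sum_{m=1}^k\phi(x_m)-j,& j\le N\quad\text{(inner region)},\\[2pt] \sum_{d=1}^l\phi'(x'_d),& j>N\quad\text{(outer region)}.\end{cases}$$
We specify the utilities line by line.

- On a line contained in the inner region, a player of the first group receives its utility in its copy of $G$. A player of the second group receives its utility in its copy of $G^\circ$.
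- On a line contained in the outer region, a player of the first group receives $0$. A player of the second group receives its utility in its copy of $G'$.
- On a line that meets both regions, the player receives $\Phi$.

On each line the utility differs from $\Phi$ by a constant, so $\Phi$ is a potential. Its maximum is $kg$ on the inner region and at most $lg'<kg$ on the outer region. Hence **every stable state of the junction game has $j=0$**.

The construction has three further properties.

**(J1)** As long as $j\le N-1$, the process evolves as $k$ copies of the process in $G$ and $l$ copies of the process in $G^\circ$, all independent.

**(J2)** As long as $j\ge N+2$, the second group evolves as $l$ independent copies of the process in $G'$.

**(J3)** Suppose that $x_1=\dots=x_k=y$, and freeze all players outside one copy of the second group. That copy then plays a potential game from a finite list that does not depend on $k$ or $l$.

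To verify (J3), count the other displaced copies. If there are at most $N-1$, the game is $G^\circ$. If there are at least $N+1$, it is $G'$. If there are exactly $N$, it is determined by their $N$ profiles, because all remaining copies contribute zero to $\Phi$.

### B. A Stable Starting State

We want to use (J1) for a time $t_0$, starting from a stable state. The difficulty is that the modes in a stable state may have been set in the outer region, and might drive many copies to become displaced together. Resetting all $l$ copies would cost an exponent proportional to $l$, which is too much. The following lemma avoids this cost.

**Lemma V.3.** *The junction game has a stable state $\xi$ with the following property. If $l$ independent copies of the process in $G^\circ$ start from the second-group components of $\xi$, then $j\le N-1$ throughout $[0,t_0]$ with probability $\gtrsim1$.*

*Proof.* *Step 1: choice of $\xi$.* Start the junction game from any stable state. By (M2) and (M3), it visits only stable states during $[0,1]$ with probability $1-o(1)$. With probability $\gtrsim1$, every player overwrites its recall during this interval. In stable states, the second group observes only payoff vectors of $G^\circ$. Therefore some stable state has all its second-group components $z_1,\dots,z_l$ in $S$.

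Among such stable states, choose $\xi$ to minimize $\sum_de(z_d)$. For each $d$, partition $S$ into
$$E_d=\{z:e(z)=e(z_d)\text{ and }z\text{ has profile }y'\},$$
$$F_d=\{z:e(z)>e(z_d)\},\qquad L_d=S\setminus(E_d\cup F_d).$$
Note that $z_d\in E_d$. The choice of $\xi$ has the following consequence.

$(*)$ A state is not stable if one copy $d$ of the second group is in $L_d$ and every other copy $d'$ is in $E_{d'}$.

Indeed, such a state has either $j>0$ or a smaller sum of exponents.

*Step 2: an exceptional event.* Run $l$ independent augmented chains from $z_1,\dots,z_l$ for a time $t\lesssim t_0$. By (M2), copy $d$ is in $F_d$ at any given time with probability $\lesssim\epsilon^\gamma$.

Call the run *exceptional* if an extra jump occurs, or if $N-1$ copies are ever in their sets $F_d$ simultaneously. By independence, (M3) and (1), this has probability
$$\lesssim t_0\,\epsilon^{R+1}+t_0\,\epsilon^{(N-1)\gamma}=o(1).$$
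Suppose that the run is not exceptional and that at most one copy enters its set $L_d$. Then $j\le(N-2)+1=N-1$ throughout. Under the natural coupling, the run then agrees with the unaugmented copies. By (J1), it also agrees with the second group of the junction game started at $\xi$.

*Step 3: time spent in $L_d$.* Put $q_d=q(z_d,L_d)$ for the augmented chain, with $q_d=0$ if $L_d$ is empty. Suppose that $q_d>0$. We claim that there are constants $B,\kappa>0$ such that, with probability at least $1/2$, copy $d$ spends at least a fraction $\kappa$ of $[0,B/q_d]$ in $L_d$.

By the definition of $L_d$, there is a constant $B_0$ with
$$\mu(S\setminus L_d)\le B_0\,\mu(z_d),\qquad \mu(z_d)\le B_0\,\mu(z)\quad(z\in L_d).$$
Let $\sigma$ be the first return to $z_d$ after hitting $L_d$. By (M5), the time spent outside $L_d$ before $\sigma$ has mean at most $B_0/q_d$.

Let $z$ be the first state of $L_d$ that is hit. Given $z$, the time then spent at $z$ before $\sigma$ is exponential with rate
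$$q(z,z_d)=\frac{\mu(z_d)}{\mu(z)}\,q(z_d,z)\le B_0q_d .$$
Thus, with probability at least $1/2$, the interval $[0,\sigma]$ contains at most $4B_0/q_d$ time outside $L_d$ and at least $1/(4B_0q_d)$ time inside $L_d$.

Put $B=4B_0+1/(4B_0)$. On this event, $[0,B/q_d]$ contains at least $1/(4B_0q_d)$ time inside $L_d$, whether or not $\sigma\le B/q_d$. This proves the claim.

*Step 4: conclusion.* Suppose that $\max_dq_d>\epsilon^R$ along a sequence $\epsilon\to0$. Pass to a subsequence on which one index $d$ attains the maximum. Put $t=B/q_d\le Bt_0$, and let $\tau$ be an independent uniform time in $[0,t]$.

By Step 3, copy $d$ is in $L_d$ at time $\tau$ with probability at least $\kappa/2$. By (M4), each other copy $d'$ independently avoids $L_{d'}$ during $[0,t]$ with probability at least $e^{-B}$. With probability $1-o(1)$, the run is not exceptional and no copy $d'$ is in $F_{d'}$ at time $\tau$.

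Consequently the junction game, started at $\xi$, is in one of the states described in $(*)$ at time $\tau$ with probability at least
$$\tfrac{\kappa}{2}\,e^{-B(l-1)}-o(1).$$
This contradicts (M2), because $\xi$ is stable and those states are not.

Hence $\max_dq_d\le\epsilon^R$ for all small $\epsilon$. By (M4), all copies avoid their sets $L_d$ during $[0,t_0]$ with probability at least $e^{-l}$. Step 2 completes the proof. ∎

### C. Crossing the Junction

*Proof of Proposition V.2.* Start the junction game at the state $\xi$ of Lemma V.3. We construct a long absence from $\xi$ in three stages.

*Approach.* By Lemma III.4, a copy of the process in $G$ is at $y$ at time $t_0$ with probability $\gtrsim\epsilon^w$, whatever its initial state. By (J1) and Lemma V.3, with probability $\gtrsim\epsilon^{kw}$ the state at time $t_0$ satisfies
$$x_1=\dots=x_k=y,\qquad j\le N-1 .$$

*Crossing.* At least $l-N+1\ge N+1+J$ copies of the second group are now undisplaced. Choose $N+1+J$ of them and treat them in turn, allowing one time unit for each. During that unit, require all clocks outside the chosen copy to be silent. This has probability $\gtrsim1$.

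By (J3), the chosen copy plays a game from a fixed finite list. By Lemma III.5, this game has a recurrent state with profile different from $y'$. Require the copy to end its time unit in such a state.

The last $J$ chosen copies play $G'$. For them, take the target to be a stable state $\zeta$ of $G'$. Its profile differs from $y'$ because $w'>0$.

By Lemma III.4, the entire stage succeeds with probability $\gtrsim\epsilon^{C_1}$, where $C_1$ does not depend on $k$ or $l$. It ends at time $t_1=t_0+N+1+J$, with $j\ge N+2$ and with $J$ copies in state $\zeta$.

*Holding.* By (J2), the second group now evolves as independent copies of the process in $G'$, until $j\le N+1$. We estimate the probability that these independent copies have $j\le N+1$ after a further time $s$.

This event requires at least $J-N-1$ of the copies started at $\zeta$ to be at $y'$. By (M2), its probability is $\lesssim\epsilon^{(J-N-1)v}$ for all $s$.

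The event also requires at least $l-N-1$ of all the copies to be at $y'$. By Lemma III.4, its probability is $\lesssim\epsilon^{(l-N-1)v}$ for $s\ge t_0$.

Put $t_2=\epsilon^{-(l-N-2)v}$. By (M3) and (1), the probability that $j$ falls to $N+1$ within time $t_2$ is
$$\lesssim t_0\,\epsilon^{(J-N-1)v}+t_2\,\epsilon^{(l-N-1)v}=o(1).$$

Since $j=0$ at $\xi$, the three stages together give
$$p:=P_\xi\big(X_s\ne\xi\text{ for all }s\in[t_1,t_1+t_2]\big)\gtrsim\epsilon^{kw+C_1}.$$

Finally, run the junction game in stationarity. For $m=0,\dots,\lfloor t_2/t_1\rfloor$, consider the event that $X_{mt_1}=\xi$ and that $\xi$ is not visited during $[(m+1)t_1,(m+1)t_1+t_2]$. These events are disjoint, and each has probability $\pi_\epsilon(\xi)p$. Therefore
$$\frac{t_2}{t_1}\,\pi_\epsilon(\xi)\,p\le1 .$$
We have $\pi_\epsilon(\xi)\asymp1$ and $t_1\asymp\epsilon^{-R}$. Letting $\epsilon\to0$ yields
$$(l-N-2)v\le kw+C_1+R,$$
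which proves the proposition. ∎

### D. Which Rules Are Selecting

**Corollary V.4.** *A memoryless rule satisfying (R1) is selecting if and only if there is $c>0$ with the following property. For every type and every payoff vector $u$, the matrix $K_\epsilon(\cdot\mid\cdot\,;u)$ is irreducible, and its stationary distribution satisfies*
$$\mu_u(\alpha)\asymp\epsilon^{\,c(\max u-u(\alpha))}.$$

*Proof.* Necessity is Theorem V.1 for one-player games.

For sufficiency, note that the chain in any potential game is irreducible. Put $\nu(a)=\epsilon^{cg(a)}$. On each line $\ell$, belonging to a player $i$ with payoff vector $u$, multiply the rates out of $a$ by $\mu_u(a_i)\nu(\ell)/\nu(a)\asymp1$. The modified rates preserve $\nu$ on each line, so the modified chain preserves $\nu$. By (M1), $\pi_\epsilon\asymp\nu$. ∎

In particular, suppose that the new action is drawn independently of the old one, as in noisy best response models. Then the logit rule is the only selecting rule, up to bounded factors and the choice of temperature.

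A game has *weighted potential* $\phi$ if there are $\lambda_i>0$ such that the utilities $U_i/\lambda_i$ have potential $\phi$. The failure of LLL in these games [12] cannot be repaired within our class of rules.

**Corollary V.5.** *No rule satisfies Definitions III.2 and III.3 with weighted potential games in place of potential games.*

*Proof.* Given such a rule, enlarge it by adding, for each type, a type that doubles all observed payoffs before using them. The enlarged rule is selecting. In a one-player game, the exponents of a doubled type are twice those of the original type, by Theorem V.1 for the original rule. Theorem V.1 for the enlarged rule then gives $2c=c$, a contradiction. ∎

## VI. Comparative Analysis of All Selecting Rules

### A. Exit Heights

For a nonempty proper subset $D\subset\mathcal A$, let $\partial D$ be the set of profiles outside $D$ that have a neighbor in $D$. Put
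$$H(D)=\max_D\phi-\max_{\partial D}\phi .$$
When $D$ is a connected component of a set $\{\phi\ge h\}$, it is a cycle of ML, and $H(D)$ is its exit height [1], [17]. After the temperature is rescaled by $c$, no selecting rule lowers this height.

**Proposition VI.1.** *Fix a selecting rule with constant $c$, a potential game, and a set $D$ as above. There are a state $\xi$, whose profile maximizes $\phi$ on $D$, and a constant $C$ such that*
$$P_\xi(\tau_{\partial D}>t)\ge\exp\big(-Ct\,\epsilon^{cH(D)}\big)$$
*for all $t\ge0$ and $\epsilon\in(0,1/2]$.*

*Proof.* Let $a$ maximize $\phi$ on $D$. Choose a state $\xi$ with profile $a$ and $\pi_\epsilon(\xi)\asymp\pi_\epsilon(a)$.

In stationarity, excursions from $\xi$ that reach $\partial D$ start at rate $\pi_\epsilon(\xi)q(\xi,\partial D)$. This is at most the rate of entering $\partial D$. The rate of entering equals the rate of leaving, which is at most $n\pi_\epsilon(\partial D)$. Theorem V.1 therefore gives $q(\xi,\partial D)\lesssim\epsilon^{cH(D)}$. Now apply (M4). ∎

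### B. Time to Reach a Given Accuracy

Different rules use the noise parameter differently, so we compare them at equal accuracy. For $0<\delta\le1/2$, define
$$t(\delta)=\inf\Big\{t:\ \text{for some }\epsilon,\ \ \max_{\xi\text{ native}}P_\xi(X_t\notin\mathcal A^*)\le\delta\Big\}.$$
Thus each rule may tune its noise to the game and to $\delta$.

For a profile $a$ and a set $B$ of profiles, let $h(a,B)$ be the maximum, over paths of neighboring profiles from $a$ to $B$, of the least potential on the path. For nonconstant $\phi$, define
$$H^*=\max_{a\notin\mathcal A^*}\big(\phi(a)-h(a,\mathcal A^*)\big),\qquad \Delta=\min_{a\notin\mathcal A^*}g(a).$$

**Theorem VI.2.** *Fix a game with nonconstant potential. Every selecting rule satisfies*
$$t(\delta)\gtrsim\delta^{-H^*/\Delta}\log(1/\delta),$$
*while*
$$t^{\rm LLL}(\delta)\asymp t^{\rm ML}(\delta)\asymp\delta^{-H^*/\Delta}\log(1/\delta).$$
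*The implicit constants are independent of $\delta$.*

*Proof.* *Lower bound.* Suppose that $t$ and $\epsilon$ achieve accuracy $\delta$. Averaging the initial state over $\pi_\epsilon$ gives $\pi_\epsilon(\mathcal A\setminus\mathcal A^*)\le\delta$. By Theorem V.1, $\epsilon^{c\Delta}\lesssim\delta$.

If $H^*>0$, choose $a$ attaining it, and let $D$ be the component of $a$ in $\{\phi>\phi(a)-H^*\}$. Then $D$ contains no maximizer and $H(D)\ge H^*$. Proposition VI.1 gives $\delta\ge\exp(-Ct\epsilon^{cH^*})$. Together with $\epsilon^{c\Delta}\lesssim\delta$, this proves the bound.

If $H^*=0$, the bound follows because no clock rings by time $t$ with probability $e^{-nt}$.

*Upper bound.* This part is classical, and we include the short argument. View LLL or ML as an electrical network, in which the conductance of an edge is the stationary flow along it.

Under ML, neighbors $a,b$ on a line $\ell$ are joined by conductance $\min\{\pi_\epsilon(a),\pi_\epsilon(b)\}/|\ell|$. Under LLL, a best profile of $\ell$ is joined to every other $a\in\ell$ by conductance at least $\pi_\epsilon(a)/|\ell|$. In both cases, neighbors $a,b$ have effective resistance $\lesssim1/\min\{\pi_\epsilon(a),\pi_\epsilon(b)\}$.

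From any start, the expected time at $a$ before hitting $\mathcal A^*$ is at most $\pi_\epsilon(a)$ times the effective resistance between $a$ and $\mathcal A^*$ [20, Ch. 3]. Summing resistances along an optimal path, and then summing over $a$, gives
$$\max_bE_b\,\tau_{\mathcal A^*}\lesssim\epsilon^{-H^*}.$$
Apply Markov's inequality over successive time intervals, and apply (M2) after $\tau_{\mathcal A^*}$. For some constant $\kappa>0$, this yields
$$P_b(X_t\notin\mathcal A^*)\le2\exp\big(-\kappa t\epsilon^{H^*}\big)+|\mathcal A|\,\epsilon^\Delta .$$
Take $\epsilon=\min\{1/2,(\delta/(2|\mathcal A|))^{1/\Delta}\}$ and $t=\kappa^{-1}\epsilon^{-H^*}\log(4/\delta)$. ∎

The lower bound holds game by game. A designer cannot improve the exponent $H^*/\Delta$ in even one game, however slow the rule is allowed to be elsewhere, without making some potential game select a wrong profile.

## VII. Analysis at Fixed Noise

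The constants above depend on the game. We now give a version whose dependence on $n$ is explicit. Fix the noise, and replace stochastic stability by the requirement that the maximizers be the most likely profiles. Both LLL and ML meet this requirement at every positive temperature.

For $D\subset\mathcal A$, let $\mathcal F(D)$ be the stationary rate of transitions from $D$ to its complement.

**Theorem VII.1.** *Consider a rule at fixed noise that satisfies (R2) and includes a two-action type. Suppose that every type has $r=0$, any finite number of modes, and transition probabilities that are locally Lipschitz in the payoff vector. Suppose also that, in every potential game, the profiles of greatest stationary probability are exactly the potential maximizers.*

*Then there is $\beta>0$ such that, in every potential game,*
$$\pi(a)=\frac{e^{\beta\phi(a)}}{\sum_be^{\beta\phi(b)}} .$$
*Moreover, $\mathcal F(D)\le2n\,\mathcal F^{\rm LLL}(D)$ for every $D$, where LLL runs at temperature $1/\beta$.*

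For $f:\mathcal A\to\mathbb R$, let $U+f$ be the game obtained by adding $f$ to every utility. Write $L_U$ for the generator and $\pi_U$ for the stationary distribution in the game $U$. Under (R2), $\pi_U$ solves a nonsingular linear system, so it is locally Lipschitz in the utilities.

For two generators $L,L'$ on the same finite set, each with a single recurrent class, we use the identity
$$\pi'F-\pi F=\int_0^\infty\pi'(L'-L)e^{tL}F\,dt. \tag{2}$$
It follows from $\pi'L'=0$ and $\int_0^\infty Le^{tL}F\,dt=\pi F-F$.

**Lemma VII.2.** *There is a real number $\beta$, depending only on the rule, with the following property. Let $a^*$ be a maximizer in a potential game $U$, let $B$ be a set of profiles containing no maximizer, and let $f$ equal $\mathbf 1_B$ plus a constant. Whenever the derivative exists,*
$$\frac{d}{d\theta}\Big|_{\theta=0}\pi_{U+\theta f}(a^*)=-\beta\,\pi_U(a^*)\,\pi_U(B).$$

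*Proof.* We measure the derivative with auxiliary players of a fixed two-action type, whose actions we label $s=\pm1$. Let $Q_\theta$ be the generator of one such player with utility $\theta s$, and let $\nu$ be stationary for $Q_0$.

By the Lipschitz assumption, we can fix a sequence $\theta\downarrow0$ along which $(Q_{\pm\theta}-Q_0)/\theta$ converge to matrices $W_\pm$. Put $s_t=e^{tQ_0}s$ and
$$\rho(t)=\nu(s\,s_t),\qquad \eta(t)=\tfrac12\nu(W_+-W_-)s_t .$$
These functions do not depend on $U$. Both actions are maximizers at $\theta=0$, so $\nu s_t=\nu s=0$.

Pass to a subsequence along which $(L_{U\pm\theta f}-L_U)/\theta$ converge to matrices $D_\pm$. Put $h_t=e^{tL_U}\mathbf 1_{a^*}$ and
$$\Gamma(t)=\pi_U(\mathbf 1_Bh_t),\qquad I(t)=\tfrac12\int_0^t\pi_U(D_+-D_-)h_u\,du .$$
Then $\Gamma(\infty)=\pi_U(B)\pi_U(a^*)$. By (2), $I(\infty)$ is the derivative in the lemma.

Add $k\ge2$ auxiliary players to the game, and let $\chi$ be the product of their actions. Give each original player the utility $U_i+\theta\chi f$, and each auxiliary player the utility $\theta\chi\mathbf 1_B$. This game has potential $\phi+\theta\chi\mathbf 1_B$. For small $\theta$, all $2^k$ extensions of $a^*$ are maximizers, so they are equally likely. Hence $F=\mathbf 1_{a^*}\chi$ has stationary mean zero.

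Apply (2) to this $F$, divide by $\theta$, and pass to the limit. At $\theta=0$ the components are independent, so the semigroup sends $F$ to $h_t\otimes s_t^{\otimes k}$. The limiting perturbation of the original players is
$$\tfrac12(D_++D_-)+\tfrac12\chi(D_+-D_-).$$
The limiting perturbation of auxiliary player $m$ is
$$\mathbf 1_B\big[\tfrac12(W_++W_-)+\tfrac12\chi_{-m}(W_+-W_-)\big],$$
where $\chi_{-m}$ is the product of the other auxiliary actions. The terms without $\chi$ or $\chi_{-m}$ contribute nothing, because they contain a factor $\nu s_t=0$. We obtain
$$\int_0^\infty\big(I'\rho^k+k\,\Gamma\eta\,\rho^{k-1}\big)\,dt=0\qquad(k\ge2). \tag{3}$$

The functions $\rho,\rho',\eta$ decay exponentially, $I$ and $\Gamma$ are bounded, and $I(0)=0$. Integrating (3) by parts gives $\int_0^\infty(\Gamma\eta-I\rho')\rho^{k-1}dt=0$. By polynomial approximation,
$$\int_0^\infty(\Gamma\eta-I\rho')\,\psi(\rho)\,dt=0 \tag{4}$$
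for every continuous $\psi$ on $[-1,1]$ with $\psi(0)=0$.

Both actions occur in the recurrent class of $Q_0$. Therefore $\rho(0)=1$, $\rho'(0)<0$, and $\sup_{t\ge u}\rho(t)<1$ for every $u>0$. So $\rho$ takes values close to $1$ only on an initial interval, on which it is strictly decreasing.

Choosing $\psi$ supported near $1$ in (4) shows that $\Gamma\eta=I\rho'$ near $t=0$. Both sides are real analytic, so the identity holds for all $t$. Also by analyticity, the zeros of $\rho'$ are isolated.

If $\pi_U(B)>0$, it follows that $\eta/\rho'\to I(\infty)/\Gamma(\infty)$ as $t\to\infty$ outside these zeros. The ratio $\eta/\rho'$ does not depend on the game. Call its limit $-\beta$, and put $\beta=0$ if it has no limit. The lemma follows in this case. If $\pi_U(B)=0$, then $\Gamma\equiv0$, hence $I\equiv0$, and the lemma holds as well. ∎

*Proof of Theorem VII.1.* Fix a potential game $U$ and a maximizer $a^*$. For $\lambda\in[\min\phi,\max\phi]$, let
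$$U^\lambda=U+\min\{\phi,\lambda\}-\phi,$$
which has potential $\min\{\phi,\lambda\}$. Put $p(\lambda)=\pi_{U^\lambda}(a^*)$, and let $m(\lambda)$ be the number of profiles with $\phi\ge\lambda$.

The function $p$ is Lipschitz, and $p(\min\phi)=1/|\mathcal A|$. Suppose that $\lambda$ is not a value of $\phi$, and put $B=\{\phi<\lambda\}$. For small $\theta$ we have $U^{\lambda-\theta}=U^\lambda+\theta(\mathbf 1_B-1)$. All maximizers of $U^\lambda$ are equally likely, so Lemma VII.2 gives
$$p'(\lambda)=\beta\,p(\lambda)\big(1-m(\lambda)p(\lambda)\big)$$
for almost every $\lambda$.

The Gibbs probability of $a^*$ satisfies the same differential equation and initial condition. Hence $\pi_U(a^*)$ equals its Gibbs probability, in every potential game. When $\phi$ is nonconstant, $\pi_U(a^*)>1/|\mathcal A|$, which forces $\beta>0$.

Now let $a$ be a nonmaximizer. Differentiate the formula for $\pi_U(a^*)$ in the direction $\mathbf 1_{\{a\}}$, and compare with Lemma VII.2 for $B=\{a\}$. This shows that $\pi_U(a)$ also equals its Gibbs probability.

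For the flow bound, fix a line $\ell$, and put $x=\pi(\ell\cap D)$ and $y=\pi(\ell\setminus D)$. The flow from $\ell\cap D$ to $\ell\setminus D$ is at most $x$, because it requires one particular clock to ring. It is also at most the total flow into $\ell\setminus D$, which equals the total flow out of that set and is at most $ny$.

Under LLL, the same flow equals $xy/(x+y)\ge\frac12\min\{x,y\}$. Summing over lines completes the proof. ∎

Started from $\pi$ conditioned on $D$, the process leaves $D$ by time $t$ with probability at most $t\mathcal F(D)/\pi(D)$. Thus every bottleneck that makes LLL exponentially slow in $n$ at temperature $1/\beta$ also makes the rule in Theorem VII.1 exponentially slow.

## VIII. Conclusions

In a single game, stochastic stability says little about transient behavior. When it is required in all potential games, it determines the stationary exponent of every profile, even for nonreversible rules with finite memory. Selecting rules may still follow different paths, as Jaleel and Shamma observed. None of them lowers a potential barrier, and none improves on LLL or ML in the order of the time needed to reach a given accuracy.

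Our results concern asynchronous revisions at constant noise, with the convergence time measured from the worst initial state. The proof of Theorem V.1 uses games with arbitrarily many players and arbitrarily large payoffs. It does not cover rules designed for a restricted class of games. Nor does it cover players who share a clock, observe more than their own payoffs, or store real numbers indefinitely. Any faster method of selecting potential maximizers must give up at least one of our assumptions.
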